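\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\Mk}{\mathcal{M}_k}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Wk}{\mathcal{W}_k}
\newcommand{\VV}{\mathcal{V}}
\newcommand{\DD}{\mathcal{D}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\Mg}{\mathit{Mg}}
\newcommand{\ip}[1]{\langle #1\rangle}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{algorithm}{Algorithm}

\begin{document}

\title{A direct proof of multigrid convergence for the acoustic single
layer equation on a polygon}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Gemmrich, Gopalakrishnan and Nigam
that a multigrid V-cycle for the acoustic single layer equation contracts
uniformly in the number of levels, once the coarsest mesh is fine enough.
The setting is theirs: piecewise constants on quasi-uniform meshes, a
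non-resonant wave number, and a closed polygon on which the Laplace single
layer operator is positive definite. The proof tests the equation for each
correction with two functions and sums over the levels. It quotes no result
from multigrid theory and makes no comparison with the cycle for the Laplace
equation.
\end{abstract}

\section{Introduction}\label{sec:intro}

The scattering of a time-harmonic wave by a sound-soft obstacle can be
reduced to an integral equation of the first kind on the boundary of the
obstacle. Its operator, the acoustic single layer operator, has order minus
one and is neither Hermitian nor, in general, definite. The negative order
means that ordinary relaxation damps the smooth part of the error instead of
the oscillatory part. Bramble, Leyk and Pasciak \cite{BLP94} overcame this,
for positive definite operators, by relaxing in the inner product of
$H^{-1}$. Gemmrich, Gopalakrishnan and Nigam \cite[Theorem~3]{GGN12} proved
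that the resulting V-cycle also converges uniformly for the acoustic
equation on a polygon, if the coarsest mesh is sufficiently fine.

Their proof, the only one we know of, compares the acoustic cycle with the
cycle for the Laplace single layer operator. It imports the convergence of
the latter from \cite{BLP94,BP93}, a perturbation theorem for products of
error operators from \cite{B93,GPD04}, and the stability of Galerkin
projections for compactly perturbed problems. The analysis of the smoother
also draws on an inverse inequality, an eigenvalue estimate, and the $H^1$
stability of the $L^2$ projection onto piecewise linears.

Our purpose is to prove the same theorem without importing any of these
results. We follow the error through one acoustic cycle and split the
\emph{final} error into energy-orthogonal components, one for each level.
The component on level $k$ does not change after that level has been
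visited. Testing the equation for the $k$th correction with this component,
and with the correction itself, shows that the energy of the component is
controlled by the energy lost in that step, up to a relative error of the
order of the mesh size $h_k$. The theorem follows by summation. The coarse
solve obeys the same inequality as the smoothing steps. One duality estimate
supplies the approximation property, the lower bound for the relaxation
parameter and the control of the coarse solve.

Several of the ideas are classical. For a positive definite operator our
computation is a form of the full-regularity V-cycle argument of Braess and
Hackbusch \cite{BH83} and McCormick \cite{McC85}; see \cite{PS90} for a
V-cycle analysis of the hypersingular equation on closed Lipschitz surfaces.
Absorbing lower order terms by means of a fine coarsest grid is familiar
from indefinite differential equations \cite{M86,W93,CW93,BKP94,CL96}.
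McCormick's bound has recently been extended to nonsymmetric matrices
\cite{NR26}, but for orthogonal coarse grid corrections, which we do not
have here. Our three auxiliary estimates, Lemmas~\ref{lem:norm},
\ref{lem:D} and~\ref{lem:dual}, have counterparts in \cite{GGN12}, and the
summable bound for the acoustic perturbation on each level is also an idea
of that paper. We give short, complete proofs of all three.

We now fix the problem. Let $\Gamma$ be a simple closed polygon of length
$L$, with arc-length parametrization $x(s)$. Write $\hat\sigma_n$ for the
coefficients of $\sigma$ in the basis $\chi_n(s)=L^{-1/2}e^{2\pi ins/L}$.
For $|\alpha|\le1$ the space $H^\alpha(\Gamma)$ carries the norm
\[
 \|\sigma\|_\alpha^2=\sum_{n\in\mathbb Z}\omega_n^{2\alpha}|\hat\sigma_n|^2,
 \qquad \omega_n^2=1+(2\pi n/L)^2,
\]
and the corresponding inner product $(\cdot,\cdot)_\alpha$. The
$L^2(\Gamma)$ inner product and the duality pairings that extend it are
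denoted by $\ip{\cdot,\cdot}$. The acoustic and the Laplace single layer
operators are
\[
 V\sigma(x)=\frac i4\int_\Gamma H_0^{(1)}(\kappa|x-y|)\,\sigma(y)\,ds_y,
 \qquad
 \Lambda\sigma(x)=-\frac1{2\pi}\int_\Gamma\ln|x-y|\,\sigma(y)\,ds_y .
\]
We set $D=V-\Lambda$ and write $\VV(\sigma,\mu)=\ip{V\sigma,\mu}$,
$\Lambda(\sigma,\mu)=\ip{\Lambda\sigma,\mu}$ and
$\DD(\sigma,\mu)=\ip{D\sigma,\mu}$. The equation to be solved is
$V\sigma=f$.

As in \cite{GGN12}, we assume throughout that $\kappa\neq0$ is real, that
$\kappa^2$ is not a Dirichlet eigenvalue of $-\Delta$ inside $\Gamma$, and
that
\begin{equation}\label{eq:posdef}
 \|\sigma\|_\Lambda^2:=\Lambda(\sigma,\sigma)\ge c\,\|\sigma\|_{-1/2}^2
 \qquad\text{for all }\sigma\in H^{-1/2}(\Gamma).
\end{equation}
The last condition holds if $\Gamma$ has diameter less than one. Under these
assumptions we have two classical facts.
\begin{itemize}
\item[(F1)] $\Lambda$ and $V$ are isomorphisms from $H^{-1/2}(\Gamma)$ onto
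 $H^{1/2}(\Gamma)$; see \cite[Chapters 7--9]{McL00}. In particular,
 $\|\cdot\|_\Lambda$ is equivalent to $\|\cdot\|_{-1/2}$.
\item[(F2)] $\Lambda^{-1}$ is bounded from $H^1(\Gamma)$ to $L^2(\Gamma)$;
 see \cite{V84} or \cite[Lemma~A.1]{CWS22}.
\end{itemize}
Both concern only the continuous operators, and both are used in
\cite{GGN12} as well. Apart from the basic properties of Sobolev norms and
the series for $H_0^{(1)}$, they are all that we quote.

Section~\ref{sec:alg} recalls the algorithm and writes one cycle as a
recursion for the error. Section~\ref{sec:conv} contains the estimates for
the layer operators and the proof of the theorem.

\section{A multigrid algorithm}\label{sec:alg}

Take a mesh of $\Gamma$ whose nodes include the corners, and bisect all
elements repeatedly to obtain levels $k=1,\dots,J$. On level $k$ the
elements $\tau_i$ are numbered cyclically and have lengths $l_i$. We put
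$h_k=\max_i l_i=2^{1-k}h_1$ and assume quasi-uniformity,
\begin{equation}\label{eq:mesh}
 l_i\ge c_0h_k ,
\end{equation}
with a fixed $c_0>0$. Let $\Mk$ be the space of piecewise constants on level
$k$, and let $\mu_i$ be the value of $\mu\in\Mk$ on $\tau_i$. Denote by
$Q_k$ the $H^{-1}(\Gamma)$-orthogonal projection onto $\Mk$, and define
$V_k:\Mk\to\Mk$ by
\[
 (V_k\sigma,\mu)_{-1}=\VV(\sigma,\mu)\qquad\text{for all }\sigma,\mu\in\Mk .
\]
The Galerkin equation on the finest level has the form $V_J\sigma=f_J$. It
is solved by iterating the map $\sigma\mapsto\Mg_J(\sigma,f_J)$ below, whose
smoothers $R_k$ are specified in Subsection~\ref{ssec:smooth}.

\begin{algorithm}[\cite{BLP94,GGN12}]\label{alg}
Let $\sigma,f\in\Mk$. For $k=1$ return $\Mg_1(\sigma,f)=V_1^{-1}f$. For
$k\ge2$ compute $\sigma^+=\sigma+R_k(f-V_k\sigma)$ and return
\[
 \Mg_k(\sigma,f)=\sigma^++\Mg_{k-1}\bigl(0,Q_{k-1}(f-V_k\sigma^+)\bigr).
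\]
\end{algorithm}

The increment $\Mg_J(\sigma,f)-\sigma$ is a linear function of the residual
$f-V_J\sigma$, so each cycle multiplies the error by $\E=\Mg_J(\cdot\,,0)$.

In what follows, constants may depend on $\Gamma$, $\kappa$, $c_0$ and the
constant $C_0$ in \eqref{eq:lambda}. They never depend on $k$, $J$ or $h_1$.

\subsection{Discrete inner products}

The smoother is built from a difference approximation $A_k:\Mk\to\Mk$ of
$u\mapsto u-u''$, namely
\[
 (A_k\mu)_i=\mu_i-\frac1{l_i}\left(\frac{\mu_{i+1}-\mu_i}{l_i}
   -\frac{\mu_i-\mu_{i-1}}{l_{i-1}}\right).
\]
Summation by parts shows that $A_k$ is self-adjoint in $L^2(\Gamma)$ and
that
\[
 \|\mu\|_{A_k}^2:=\ip{A_k\mu,\mu}
 =\|\mu\|_0^2+\sum_i\frac{|\mu_{i+1}-\mu_i|^2}{l_i}.
\]
Hence $[\sigma,\mu]_k=\ip{A_k^{-1}\sigma,\mu}$ is an inner product on $\Mk$.
The first assertion of the next lemma is \cite[Lemma~1]{GGN12}; see
\cite{BLP94,FS97} for screens. We prove it with a mean-preserving quadratic
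lifting, a variant of the usual bubble function construction.

\begin{lemma}\label{lem:norm}
For all $\sigma\in\Mk$,
\[
 c\,\|\sigma\|_{-1}^2\le[\sigma,\sigma]_k\le C\,\|\sigma\|_{-1}^2
 \qquad\text{and}\qquad
 \|\sigma\|_\Lambda^2\le Ch_k^{-1}[\sigma,\sigma]_k .
\]
\end{lemma}

\begin{proof}
Let $\Pi\theta\in\Mk$ consist of the element means of $\theta$. Then
\begin{equation}\label{eq:sups}
 [\sigma,\sigma]_k^{1/2}=\sup_{0\ne\mu\in\Mk}
   \frac{|\ip{\sigma,\mu}|}{\|\mu\|_{A_k}},
 \qquad
 \|\sigma\|_{-1}=\sup_{0\ne\theta\in H^1(\Gamma)}
   \frac{|\ip{\sigma,\Pi\theta}|}{\|\theta\|_1}.
\end{equation}
If $\mu=\Pi\theta$, then $\|\mu\|_0\le\|\theta\|_0$ and
$|\mu_{i+1}-\mu_i|^2\le2h_k\int_{\tau_i\cup\tau_{i+1}}|\theta'|^2\,ds$. Thus
$\|\Pi\theta\|_{A_k}\le C\|\theta\|_1$ by \eqref{eq:mesh}. Conversely, given
$\mu\in\Mk$, put
\[
 \theta=\mu_i+(\mu_{i+1}-\mu_i)(3\xi^2-2\xi)\quad\text{on }\tau_i,
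\]
where $\xi\in[0,1]$ is the affine coordinate on $\tau_i$ that increases
towards $\tau_{i+1}$. This function is continuous, $\Pi\theta=\mu$, and
\[
 \|\theta\|_1^2=\|\mu\|_0^2
 +\sum_i\Bigl(\frac{2l_i}{15}+\frac4{l_i}\Bigr)|\mu_{i+1}-\mu_i|^2
 \le C\|\mu\|_{A_k}^2 .
\]
So each supremum in \eqref{eq:sups} is at most a constant times the other.

Since $\|\sigma\|_{A_k}\le Ch_k^{-1}\|\sigma\|_0$, the choice $\mu=\sigma$
in \eqref{eq:sups} gives $\|\sigma\|_0\le Ch_k^{-1}[\sigma,\sigma]_k^{1/2}$.
The second assertion now follows from
$\|\sigma\|_\Lambda^2\le C\|\sigma\|_{-1/2}^2\le
C\|\sigma\|_{-1}\|\sigma\|_0$.
\end{proof}

\subsection{Smoothers}\label{ssec:smooth}

For $k\ge2$ the Richardson smoother $R_k:\Mk\to\Mk$ is defined by
\[
 \tilde\lambda_k\,[R_k\sigma,\mu]_k=(\sigma,\mu)_{-1}
 \qquad\text{for all }\sigma,\mu\in\Mk,
\]
where the relaxation parameter $\tilde\lambda_k$ is any number with
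\begin{equation}\label{eq:lambda}
 \lambda_k\le\tilde\lambda_k\le C_0\lambda_k,\qquad
 \lambda_k=\sup_{0\ne\mu\in\Mk}\frac{\Lambda(\mu,\mu)}{[\mu,\mu]_k}.
\end{equation}
To treat all levels alike, we equip $\Mk$ with the inner product
\[
 b_k(\cdot,\cdot)=\tilde\lambda_k[\cdot,\cdot]_k\quad(k\ge2),\qquad
 b_1(\cdot,\cdot)=\Lambda(\cdot,\cdot),
\]
and write $|\mu|_k=b_k(\mu,\mu)^{1/2}$.

Let us trace the evaluation of $\E e_J$ for $e_J\in\M_J$, assuming that
$V_1$ is invertible. Level $k$ is entered with a residual $r_k$ and
subtracts from the result a correction $w_k\in\Mk$, where $w_k=-R_kr_k$ for
$k\ge2$ and $w_1=-V_1^{-1}r_1$. Put
\begin{equation}\label{eq:errors}
 e_{k-1}=e_k-w_k\quad(k=J,\dots,1),\qquad\text{so that}\quad e_0=\E e_J .
\end{equation}
We have $r_J=-V_Je_J$ and $r_{k-1}=Q_{k-1}(r_k+V_kw_k)$. By downward
induction, $(r_k,\mu)_{-1}=-\VV(e_k,\mu)$ for all $\mu\in\Mk$. Therefore
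\begin{align}
 b_k(w_k,\mu)&=\VV(e_k,\mu)&&\text{for all }\mu\in\Mk,\ k\ge2,
 \label{eq:smooth}\\
 \VV(e_0,\mu)&=0&&\text{for all }\mu\in\M_1.\label{eq:coarse}
\end{align}
The analysis uses the algorithm only through
\eqref{eq:errors}--\eqref{eq:coarse}.

\section{Convergence Analysis}\label{sec:conv}

\subsection{Preliminary Steps}

We begin with the difference of the two layer operators. The following bound
is stronger than \cite[Lemma~5]{GGN12}, which has $\|\sigma\|_{-1/2}$ on the
right. We differentiate the kernel only once in each variable, so the
corners cause no difficulty.

\begin{lemma}\label{lem:D}
For all $\sigma,\mu\in H^{-1/2}(\Gamma)$ we have
$\|D\sigma\|_1\le C\|\sigma\|_{-1}$, and hence
\[
 |\DD(\sigma,\mu)|\le C\,\|\sigma\|_{-1}\|\mu\|_{-1}.
\]
\end{lemma}

\begin{proof}
By the series for the Hankel function, the kernel of $D$ is
\[
 d(s,t)=G(x(s)-x(t)),\qquad G(z)=p(|z|^2)+q(|z|^2)\,|z|^2\ln|z|,
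\]
with entire functions $p$ and $q$. The function $G$ is $C^1$, and on bounded
sets its second derivatives are $O(1+|\ln|z||)$. Thus $d$ is Lipschitz. If
$x(s)$ is not a corner, then
$\partial_sd=x'(s)\cdot\nabla G(x(s)-x(t))$ is continuous in $t$. Outside
finitely many values of $t$ it is continuously differentiable, with
\[
 |\partial_t\partial_sd|\le C\bigl(1+\bigl|\ln|x(s)-x(t)|\bigr|\bigr).
\]
This bound is square integrable, as chord and arc distances on $\Gamma$ are
comparable. So $d$ and its weak derivatives $\partial_sd$, $\partial_td$,
$\partial_t\partial_sd$ lie in $L^2(\Gamma\times\Gamma)$. Writing
$d=\sum d_{jn}\chi_j(s)\overline{\chi_n(t)}$, we conclude from Parseval's
identity that $\sum\omega_j^2\omega_n^2|d_{jn}|^2<\infty$. By the
Cauchy--Schwarz inequality,
\[
 \|D\sigma\|_1^2=\sum_j\omega_j^2\Bigl|\sum_nd_{jn}\hat\sigma_n\Bigr|^2
 \le\Bigl(\sum_{j,n}\omega_j^2\omega_n^2|d_{jn}|^2\Bigr)\|\sigma\|_{-1}^2
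\]
for $\sigma\in L^2(\Gamma)$, and by density for
$\sigma\in H^{-1/2}(\Gamma)$.
\end{proof}

Next comes an Aubin--Nitsche estimate, cf.\ \cite{CS88}. In \cite{GGN12}
such an estimate is applied only on the coarsest mesh. We shall use it on
every level.

\begin{lemma}\label{lem:dual}
Let $S$ be $\Lambda$ or $V$. If $\sigma\in H^{-1/2}(\Gamma)$ satisfies
$\ip{S\sigma,\mu}=0$ for all $\mu\in\Mk$, then
\[
 \|\sigma\|_{-1}\le Ch_k^{1/2}\|\sigma\|_\Lambda .
\]
\end{lemma}

\begin{proof}
Let $\theta\in H^1(\Gamma)$ and $\zeta=S^{-1}\theta$. Then
$\|\zeta\|_0\le C\|\theta\|_1$. For $S=\Lambda$ this is (F2). For $S=V$,
apply (F2) to $\Lambda\zeta=\theta-D\zeta$ and note that
$\|D\zeta\|_1\le C\|\zeta\|_{-1/2}\le C\|\theta\|_1$ by Lemma~\ref{lem:D}
and (F1). The kernel of $S$ is symmetric, so
$\int_\Gamma\sigma\theta=\int_\Gamma\zeta\,S\sigma$ in the bilinear duality
pairing. Taking the supremum over $\|\theta\|_1=1$ gives
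$\|\sigma\|_{-1}\le C\|S\sigma\|_0$.

By hypothesis, $\varphi=S\sigma$ has mean zero on each element. Hence
\begin{align*}
 \|\varphi\|_0^2
 &=\sum_i\frac1{2l_i}\int_{\tau_i}\!\int_{\tau_i}
     |\varphi(x)-\varphi(y)|^2\,ds_x\,ds_y\\
 &\le\frac{h_k}2\int_\Gamma\!\int_\Gamma
     \frac{|\varphi(x)-\varphi(y)|^2}{|x-y|^2}\,ds_x\,ds_y .
\end{align*}
The last integral is the squared $H^{1/2}(\Gamma)$ seminorm of $S\sigma$,
which is at most $C\|\sigma\|_\Lambda^2$ by (F1).
\end{proof}

Let $\mathcal W_1=\M_1$ and, for $k\ge2$, let $\Wk$ be the
$\Lambda$-orthogonal complement of $\M_{k-1}$ in $\Mk$. The properties of
the smoother that we need are now immediate.

\begin{lemma}\label{lem:b}
There is a constant $K\ge1$, independent of $\kappa$, such that
\begin{align}
 \|\mu\|_\Lambda&\le|\mu|_k&&\text{for }\mu\in\Mk,\ k\ge1,\label{eq:b1}\\
 |v|_k^2&\le K\|v\|_\Lambda^2&&\text{for }v\in\Wk,\ k\ge1,\label{eq:b2}\\
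 \|\mu\|_{-1}&\le Ch_k^{1/2}|\mu|_k&&\text{for }\mu\in\Mk,\ k\ge2.
 \label{eq:b3}
\end{align}
\end{lemma}

\begin{proof}
The case $k=1$ is trivial, so let $k\ge2$. Inequality \eqref{eq:b1} restates
$\lambda_k\le\tilde\lambda_k$. Lemma~\ref{lem:norm}, and
Lemma~\ref{lem:dual} with $S=\Lambda$ on level $k-1$, give
\[
 \lambda_k\le Ch_k^{-1}\qquad\text{and}\qquad
 [v,v]_k\le Ch_k\|v\|_\Lambda^2\quad\text{for }v\in\Wk,
\]
with constants that do not involve $\kappa$. Multiplying the two
inequalities proves \eqref{eq:b2}. Since $\Wk\ne\{0\}$, the second one also
shows that $\lambda_k\ge ch_k^{-1}$. Together with Lemma~\ref{lem:norm},
this proves \eqref{eq:b3}.
\end{proof}

\subsection{Convergence}

We can now prove \cite[Theorem~3]{GGN12}.

\begin{theorem}\label{thm:main}
Let $\Gamma$ and $\kappa$ satisfy the assumptions of
Section~\ref{sec:intro}, and let \eqref{eq:mesh} and \eqref{eq:lambda} hold.
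There exist $H>0$ and $0<\delta<1$, independent of $J$ and $h_1$, such that
for $h_1<H$ Algorithm~\ref{alg} is well defined and
\[
 \|\E e\|_\Lambda\le\delta\,\|e\|_\Lambda\qquad\text{for all }e\in\M_J .
\]
\end{theorem}

\begin{proof}
If $V_1\sigma=0$, then Lemmas~\ref{lem:D} and~\ref{lem:dual} give
$\|\sigma\|_\Lambda^2=-\DD(\sigma,\sigma)\le C_1h_1\|\sigma\|_\Lambda^2$. So
the algorithm is well defined when $C_1h_1<1$.

Let $e_J=e$, let $e_k$ and $w_k$ be as in \eqref{eq:errors}, and put
$m=\max_{0\le k\le J}\|e_k\|_\Lambda$. Equations \eqref{eq:smooth} and
\eqref{eq:coarse} both take the form
\begin{equation}\label{eq:step}
 \Lambda(e_k,\mu)=b_k(w_k,\mu)-\rho_k(\mu)\qquad\text{for all }\mu\in\Mk,
\end{equation}
with $\rho_k=\DD(e_k,\cdot)$ for $k\ge2$ and $\rho_1=\DD(e_0,\cdot)$. By
Lemma~\ref{lem:D},
\begin{equation}\label{eq:rho}
 |\rho_k(\mu)|\le\eta_k|\mu|_k,\qquad\text{where }\eta_k=C_2h_k^{1/2}m .
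\end{equation}
Here the factor $h_k^{1/2}$ comes from \eqref{eq:b3} applied to $\mu$ if
$k\ge2$, and from Lemma~\ref{lem:dual} applied to $e_0$, with $S=V$, if
$k=1$.

Write $\beta_k=|w_k|_k$. We first test \eqref{eq:step} with $w_k$. By
\eqref{eq:b1} and \eqref{eq:rho},
\begin{equation}\label{eq:test1}
 \|e_k\|_\Lambda^2-\|e_{k-1}\|_\Lambda^2
 =2\operatorname{Re}\Lambda(e_k,w_k)-\|w_k\|_\Lambda^2
 \ge\beta_k^2-2\beta_k\eta_k .
\end{equation}

For the second test, decompose the final error as $e_0=v_1+\dots+v_J$ with
$v_k\in\Wk$. The difference $e_{k-1}-e_0=w_1+\dots+w_{k-1}$ is
$\Lambda$-orthogonal to $v_k$. Hence \eqref{eq:step} with $\mu=v_k$ gives
\[
 \|v_k\|_\Lambda^2=\Lambda(e_0,v_k)=\Lambda(e_k-w_k,v_k)
 =(b_k-\Lambda)(w_k,v_k)-\rho_k(v_k).
\]
By \eqref{eq:b1}, the Hermitian form $b_k-\Lambda$ lies between $0$ and
$b_k$ on $\Mk$. The Cauchy--Schwarz inequality and \eqref{eq:rho} therefore
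bound the right side by $(\beta_k+\eta_k)|v_k|_k$, and \eqref{eq:b2} yields
\begin{equation}\label{eq:test2}
 \|v_k\|_\Lambda^2\le K(\beta_k+\eta_k)^2 .
\end{equation}

Set $\gamma=1/(2K)$. We combine \eqref{eq:test1} and \eqref{eq:test2} by
means of $\frac12(\beta+\eta)^2\le\beta^2-2\beta\eta+5\eta^2$, which is a
rearrangement of $(\beta-3\eta)^2\ge0$. The result is
\[
 \|e_{k-1}\|_\Lambda^2+\gamma\|v_k\|_\Lambda^2
 \le\|e_k\|_\Lambda^2+5\eta_k^2\qquad(k=1,\dots,J).
\]
Since $\sum_kh_k\le2h_1$, we have $5\sum_k\eta_k^2\le\varepsilon m^2$ with
$\varepsilon=10C_2^2h_1$. Suppose that $\varepsilon<1$. Summing over $k>j$
shows that $\|e_j\|_\Lambda^2\le\|e\|_\Lambda^2+\varepsilon m^2$ for every
$j$, so that $m^2\le\|e\|_\Lambda^2/(1-\varepsilon)$. Summing over all $k$
and using $\sum_k\|v_k\|_\Lambda^2=\|e_0\|_\Lambda^2$, we obtain
\[
 (1+\gamma)\,\|\E e\|_\Lambda^2\le\|e\|_\Lambda^2+\varepsilon m^2
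 \le\frac{\|e\|_\Lambda^2}{1-\varepsilon}.
\]
Choose $H>0$ with $C_1H\le1$ and $10C_2^2H\le\gamma/(2+\gamma)$. The theorem
then holds with $\delta^2=(2+\gamma)/(2+2\gamma)<1$.
\end{proof}

The rate $\delta$ found here does not depend on $\kappa$. The threshold $H$
does, and, as in \cite{GGN12}, we do not quantify this dependence. Note also
that the solvability of the Galerkin equation on the finer levels was never
assumed. It follows from the theorem, because $V_Je=0$ implies $\E e=e$.

\end{document}
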